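\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Pz}{\mathbb{P}^{\circ}}
\newcommand{\Ez}{\mathbb{E}^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}

\title{A Discrete Ehrhard Inequality and Sharp Confidence Bands\\ under Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration-conditional guarantees in conformal prediction rest on confidence bands for the distribution function of the scores. These bands are computed for i.i.d.\ data, and their standard extensions to independent, non-identically distributed data lose constant factors. We determine the confidence level above which nothing is lost: it is one half. If a band still has i.i.d.\ probability $1/2+\eta$ after being narrowed by a number of observations depending only on $\eta$, then every independent sample with the same average distribution satisfies the band with at least its i.i.d.\ probability. Below one half, the probability can drop to zero. For one-sided boundaries, the i.i.d.\ sample is least favorable at every threshold that exceeds the expected supremum by $7/2$ observations. In particular, Massart's band is valid under arbitrary heterogeneity, for every sample size, at all confidence levels of $95\%$ or more. These results follow from our main theorem, a finite-sample analogue of Ehrhard's Gaussian inequality that holds for all M-convex sets and all independent samples, with the optimal profile.
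\end{abstract}

\section{Introduction}
\label{sec:introduction}

Split conformal prediction outputs a set $\{y\colon V(x,y)\le \widehat v\}$, where $V$ is a score function and the threshold $\widehat v$ is computed from $N$ calibration scores. Given these scores, the set misses the test label with probability $\err(\widehat v)$, where
\begin{equation}\label{eq:err}
  \err(v)=\prob\bigl(V(X_{N+1},Y_{N+1})>v\bigr).
\end{equation}
For i.i.d.\ continuous scores, this random quantity has a Beta distribution at each fixed level \citep{vovk2012}. To control all levels at once, one uses a confidence band for the distribution function of the scores \citep{bates2023,sarkar2023}. The best known band comes from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with the sharp constant of \citet{massart1990}:
\begin{equation}\label{eq:massart}
  \prob\Bigl(\sup_v|\widehat F(v)-F(v)|>\epsilon\Bigr)\le 2e^{-2N\epsilon^2}.
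\end{equation}

\citet{plassier2023efficient} consider calibration points that are independent but have arbitrary distributions $P^1,\dots,P^N$, as in federated learning. They treat the points as if they had been drawn from the average $P^{\mathrm{cal}}=N^{-1}\sum_kP^k$, which avoids the sums over permutations of \citet{tibshirani2019}. Their justification is a DKW-type bound for heterogeneous data. Even without weights, its exponent is four times smaller than the one in~\eqref{eq:massart}. Their experiments nevertheless show less variability than a method that subsamples the data to make them i.i.d. This suggests a stronger principle than their bound provides: the i.i.d.\ sample should be the \emph{worst} case.

For one threshold, the principle is a theorem of \citet{hoeffding1956}: beyond the mean, the binomial distribution has the heaviest tail among sums of independent Bernoulli variables with that mean. For a whole band, the classical tool is the inequality of \citet{bretagnolle1981}, which multiplies~\eqref{eq:massart} by $e$. Bretagnolle's argument compares convex functions of the largest deviation, and the indicator of a failure is not convex. We show that the missing convexity appears after averaging over the sample, as soon as success is more likely than failure.

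Our contributions are the following.
\begin{itemize}
  \item We prove a discrete version of the inequality of \citet{ehrhard1983} for M-convex sets, a class that contains all bands and all matroids. It holds for arbitrary independent observations, and its Gaussian profile is optimal; see Theorem~\ref{thm:ehrhard}.
  \item We deduce that the i.i.d.\ sample is least favorable for all bands down to confidence one half, up to a margin that does not grow with $N$. We also extend Hoeffding's theorem from sums to suprema; see Theorems~\ref{thm:half} and~\ref{thm:mean}. Section~\ref{sec:examples} shows that neither the level $1/2$ nor the mean can be lowered.
  \item We obtain Massart's constant for heterogeneous samples of every size, in an explicit range of levels (Theorem~\ref{thm:dkw}). We also give conformal guarantees under distribution shift that hold simultaneously over levels; see Section~\ref{sec:federated}.
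\end{itemize}

\section{Confidence Bands under Data Heterogeneity}
\label{sec:approach}

Let $V_1,\dots,V_N$ be independent real random variables with arbitrary distribution functions $F_1,\dots,F_N$. Set
\[
  F=\frac1N\sum_{k=1}^NF_k,\qquad S(v)=\sum_{k=1}^N\one\{V_k\le v\},\qquad \widehat F=S/N .
\]
We write $\prob,\E$ for this model, and $\Pz,\Ez$ for the model in which the $V_k$ are i.i.d.\ with distribution function $F$. Ties are allowed.

\subsection{Basics of Confidence Bands}

A \emph{band} consists of a nonempty countable set $\TC\subset\R$ of thresholds and two deterministic boundaries $\ell,u\colon\TC\to[-\infty,\infty]$. For $c\ge0$, let
\begin{equation}\label{eq:band}
  \BC_c=\bigl\{\ell(v)+c\le S(v)\le u(v)-c\ \text{ for all }v\in\TC\bigr\}.
\end{equation}
Thus $\BC_0$ is the event that the band holds, and $\BC_c$ is the event that it holds with $c$ observations to spare. The boundaries may depend on $F$ and need not lie in $[0,N]$. If they are right-continuous, the choice $\TC=\mathbb Q$ covers the whole line. For instance, \eqref{eq:massart} concerns the boundaries $NF\pm N\epsilon$.

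\paragraph{Bands as discrete convex sets.}
Finitely many thresholds cut the line into $d$ cells. A band is then a set of count vectors in $\Delta_n^d=\{\kappa\in\mathbb Z_{\ge0}^d\colon\sum_i\kappa_i=n\}$, where $n$ is the sample size. Let $e_1,\dots,e_d$ be the standard basis. A set $K\subset\Delta_n^d$ is \emph{M-convex} if, whenever $\kappa,\kappa'\in K$ and $\kappa_i>\kappa'_i$, there is $j$ with $\kappa_j<\kappa_j'$ and $\kappa-e_i+e_j\in K$. The indicator vectors of the bases of a matroid form such a set, and so does every band (Lemma~\ref{lem:mconvex}).

\subsection{A Discrete Ehrhard Inequality}

Let $K\subset\Delta_n^d$ be M-convex, with $n\ge2$. Let $R$ be the count vector of $n-2$ independent observations with arbitrary distributions on $[d]$. Define
\begin{equation}\label{eq:H}
  H_{ij}=\prob(R+e_i+e_j\in K),\qquad
  \gamma=\prob\bigl(R+e_i+e_j\in K\text{ for all }i,j\in[d]\bigr).
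\end{equation}
We call $R$ \emph{safe} when the second event occurs, and we write $H(w,w')=w^\top Hw'$. If the last two observations have distributions $P$ and $Q$, the full sample lies in $K$ with probability $H(P,Q)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
  r(t)=\frac{\Phi^{-1}(t)}{\varphi(\Phi^{-1}(t))},\qquad t\in(0,1).
\]

\begin{theorem}\label{thm:ehrhard}
  Suppose that $0<\gamma<1$. For every probability vector $P$ and every $D\in\R^d$ with $\sum_iD_i=0$,
  \begin{equation}\label{eq:ehrhard}
    H(D,D)\le-r(\gamma)\,H(D,P)^2 .
  \end{equation}
  In particular, $H(D,D)\le0$ for all such $D$ when $\gamma\ge1/2$. This conclusion also holds when $\gamma=1$.
\end{theorem}

To explain the name, let $g(s)$ be the Gaussian measure of a convex set translated by $s$ along a line. Ehrhard's inequality shows that $\Phi^{-1}\circ g$ is concave, that is, $g''\le-r(g)(g')^2$. In~\eqref{eq:ehrhard}, the first and second differences $H(D,P)$ and $H(D,D)$ replace the derivatives. There is no error term and no condition on $n$, $d$ or the distributions. Discreteness enters only through the two observations of slack in the definition of $\gamma$.

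The known inequality of Alexandrov--Fenchel type for these sets is $H(D,D)\le H(D,P)^2/H(P,P)$ \citep{branden2020}. Its coefficient is always positive. The coefficient in~\eqref{eq:ehrhard} changes sign at $\gamma=1/2$, and this is what the applications need.

\subsection{Comparison with the I.I.D. Sample}

\paragraph{Theoretical guarantees.}
The first comparison applies to all bands, one-sided or two-sided.

\begin{theorem}\label{thm:half}
  Let $\eta\in(0,1/2]$ and $c=10\,\eta^{-1}\sqrt{\log(4/\eta)}$. If $\Pz(\BC_c)\ge1/2+\eta$, then
  \[
    \prob(\BC_0)\ge\Pz(\BC_0).
  \]
\end{theorem}

The margin $c$ does not depend on the sample size, the band or the distributions. It appears only in the hypothesis, so the band in the conclusion is not widened. If $1/2+\eta$ is replaced by any smaller number than $1/2$, then $\prob(\BC_0)$ can vanish, however large the constant $c$ is.

For one-sided boundaries there is a second criterion with a small explicit margin.

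\begin{theorem}\label{thm:mean}
  Let $b\colon\TC\to\R$ be any function and let $M=\sup_{v\in\TC}\{S(v)-b(v)\}$. Then
  \[
    \prob(M>x)\le\Pz(M>x)\qquad\text{for all }x\ge\Ez M+\tfrac72 .
  \]
\end{theorem}

When $\TC$ is a single point, this is Hoeffding's theorem up to the constant $7/2$. Now set $D^+=\sup_v(\widehat F-F)(v)$, $D^-=\sup_v(F-\widehat F)(v)$ and $D_N=\max(D^+,D^-)$.

\begin{theorem}\label{thm:dkw}
  Let $N\ge1$ and suppose that
  \begin{equation}\label{eq:range}
    \sqrt N\,\epsilon\ge\min\biggl\{\sqrt{\frac{\log40}{2}},\ \sqrt{\frac\pi8}+\frac{7}{2\sqrt N}\biggr\}.
  \end{equation}
  Then $\prob(D^\pm>\epsilon)\le e^{-2N\epsilon^2}$, and hence $\prob(D_N>\epsilon)\le2e^{-2N\epsilon^2}$. Moreover, if $N\epsilon\ge\sqrt{N\log2}+11/2$, then $\prob(D_N>\epsilon)\le\Pz(D_N>\epsilon)$.
\end{theorem}

The first term in~\eqref{eq:range} covers every $N$ when $2e^{-2N\epsilon^2}\le0.05$. The second covers every fixed value of this bound below $2e^{-\pi/4}\approx0.91$, from an explicit sample size on. The last assertion says that exact Kolmogorov--Smirnov critical values remain valid in the stated range.

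\paragraph{Sketch of Proof.}
Replace the distributions $P,Q$ of two observations by their average $\bar P$. With $D=(P-Q)/2$,
\begin{equation}\label{eq:pair}
  H(P,Q)=H(\bar P,\bar P)-H(D,D).
\end{equation}
By Theorem~\ref{thm:ehrhard}, this step cannot increase the probability of the band if $\gamma\ge1/2$. Repeated averaging converges to the i.i.d.\ model, so it remains to keep $\gamma\ge1/2$ along the way.

For Theorem~\ref{thm:half}, we add a bounded number of artificial observations that shift the whole path $S$ at random. They make $\gamma$ close to the probability of the band itself, and a backward induction from the i.i.d.\ model closes the argument. For Theorem~\ref{thm:mean}, we use the full strength of~\eqref{eq:ehrhard} to show that the median of a supremum exceeds its mean by at most a constant. The mean is largest in the i.i.d.\ model.

To prove Theorem~\ref{thm:ehrhard}, we border $H$ by a row and a column of ones, with a suitable function $B(\gamma)$ in the corner. We show that the bordered matrix has at most one positive eigenvalue, by conditioning on one observation at a time. The observation being revealed and the two free observations enter $K$ symmetrically. This reduces the induction step to Jensen's inequality for an explicit function of one variable. Complete proofs are in Appendices~\ref{app:ehrhard}--\ref{app:dkw}.

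\section{Federated Conformal Prediction across Levels}
\label{sec:federated}

Let $Z_k=(X_k,Y_k)\sim P^k$ be independent calibration points, held by any number of agents. Let the score $V\ge0$ be fixed in advance, and let the independent test point have distribution $P^{\mathrm{test}}$.

\paragraph{Prediction for the pooled population.}
If $P^{\mathrm{test}}=P^{\mathrm{cal}}$, then $\err=1-F$. For every $N$ and $\delta\le0.05$, Theorem~\ref{thm:dkw} gives, with probability at least $1-\delta$,
\[
  \bigl|\err(v)-(1-\widehat F(v))\bigr|\le\sqrt{\frac{\log(2/\delta)}{2N}}\qquad\text{for all }v .
\]
The threshold can therefore be chosen in any data-dependent way. The radius is the usual i.i.d.\ one, even if every agent holds a single point.

\paragraph{Personalized prediction.}
Now suppose that the ratio $\lambda=\mathrm dP^{\mathrm{test}}/\mathrm dP^{\mathrm{cal}}$ of \citet{plassier2023efficient} is known and bounded by $\Lambda$. We convert weights to counts by rejection sampling, as \citet{park2022} do for i.i.d.\ data. Each agent retains each of its points independently with probability $\lambda(Z_k)/\Lambda$. Let $W(v)$ be the total number of retained scores above $v$, and put
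\[
  N_\star=N/\Lambda,\qquad \widehat v_\alpha=\inf\{v\ge0\colon W(v)\le\alpha N_\star\}.
\]
Evaluating $W(v)$ requires only one count from each agent.

\begin{corollary}\label{cor:conformal}
  Assume that the test score has a continuous distribution. Let $\alpha_0,\delta\in(0,1)$ and
  \[
    \tau=\max\biggl\{\sqrt{\frac{2\alpha_0\log(1/\delta)}{N_\star}},\ \sqrt{\frac{\pi\alpha_0}{2N_\star}}+\frac7{2N_\star}\biggr\}.
  \]
  With probability at least $1-\delta$ over the data and the sampling, $\err(\widehat v_\alpha)\le\alpha+\tau$ for all $0\le\alpha<\alpha_0-\tau$.
\end{corollary}

The first term in $\tau$ is the usual Chernoff radius for one threshold with miscoverage $\alpha_0$. It is the larger term when $\delta\le0.05$ and $\alpha_0N_\star\ge9$. In that case the single-threshold radius is valid simultaneously over levels and for all heterogeneous designs. The proof is in Appendix~\ref{app:dkw}.

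\section{Related Work}
\label{sec:related}

The distribution of the calibration-conditional miscoverage is due to \citet{vovk2012}. Bands for i.i.d.\ scores are used by \citet{bates2023} for conformal $p$-values and by \citet{sarkar2023} for data-dependent levels. For heterogeneous agents, \citet{lu2023} prove marginal guarantees for a mixture of the local distributions, and \citet{plassier2023label} use subsampling to restore an i.i.d.\ structure. The starting point of the present work is the conditional bound of \citet{plassier2023efficient}, which concerns a fixed level and allows unbounded weights.

\citet{hoeffding1956} and \citet{gleser1975} compare Bernoulli sums with the binomial distribution. \citet{bretagnolle1981} treats the Kolmogorov--Smirnov statistic; see also \citet[Chapter~25]{shorack1986}. Pairwise averaging and our Lemma~\ref{lem:convex} come from this line of work. \citet{reeve2024} extends the one-sided form of~\eqref{eq:massart} to all $\epsilon$. Combining this with Bretagnolle's argument, \citet{perier2026} obtain $\prob(D^+>\epsilon)\le e\cdot e^{-2N\epsilon^2}$ for all $\epsilon$, the best published bound of this form that we know. Theorem~\ref{thm:dkw} removes the factor $e$ in the range~\eqref{eq:range}. \citet{barber2025} show that heterogeneity can inflate the level $\alpha$ of the Simes test by an amount of order $\alpha^2$. A single observation can violate the Simes boundary, so it has no margin in our sense.

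\citet{ehrhard1983} proved his inequality for convex sets, and \citet{borell2003} extended it to Borel sets. \citet{kwapien1994} deduced from it that the median of a convex function of a Gaussian vector is at most its mean. Lemma~\ref{lem:median} is a discrete counterpart of that observation; for Bernoulli sums, see \citet{jogdeo1968}. Induction over independent coordinates with the Gaussian profile goes back to the isoperimetric inequality of \citet{bobkov1997}. Our algebraic input is the theory of Lorentzian, or strongly log-concave, polynomials \citep{gurvits2009,anari2021,branden2020}. Using the symmetry of a trilinear form to control eigenvalues is standard there and in proofs of the Alexandrov--Fenchel inequality \citep{shenfeld2019}. That inequality was combined with pairwise averaging in the proof of the van der Waerden conjecture by \citet{egorychev1981}. The new ingredient here is the bordered matrix, which carries the Gaussian profile through the induction.

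\section{Examples}
\label{sec:examples}

\paragraph{The profile is optimal.}
Let $d=2$, let the $n-2$ observations be uniform, and let $K=\{\kappa_1\le k\}$ with $k=\lfloor(n+z\sqrt n)/2\rfloor$. Write $p_j=\prob(R_1=j)$, and take $P=e_1$ and $D=e_2-e_1$. Then $H(D,D)=p_k-p_{k-1}$ and $H(D,P)=p_{k-1}$. Since $p_k/p_{k-1}=(n-1-k)/k$, the local limit theorem gives
\[
  \gamma\to\Phi(z),\qquad H(D,D)/H(D,P)^2\to-z/\varphi(z).
\]
No continuous function that exceeds $r$ at some point can replace $r$ in~\eqref{eq:ehrhard}.

\paragraph{One half and the mean are the right thresholds.}
Let $N$ be even, let half of the scores equal $0$, and let the others equal $1$. The band $S(0)\le N/2-1$ has probability zero. Yet $\Pz(\BC_c)\to1/2$ for every $c=o(\sqrt N)$. With $M=S(0)$, the same example violates the conclusion of Theorem~\ref{thm:mean} for every $0\le x<\Ez M$.

\paragraph{Some margin is necessary.}
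Consider the band $S(0)\le0$. Let $F_1(0)=a\in(0,1)$ and $F_k(0)=0$ for $k\ge2$. For $N\ge2$ we have $\prob(\BC_0)=1-a<(1-a/N)^N=\Pz(\BC_0)$, however small $a$ is.

\paragraph{The one-sided DKW bound needs a restricted range.}
Let half of the scores be uniform on $[0,1]$ and half on $[1,2]$, and keep $q=e^{-2N\epsilon^2}$ fixed. Smirnov's limit theorem, applied to each half, gives $\prob(D^+>\epsilon)\to1-(1-q^2)^2$. This exceeds $q$ when $(\sqrt5-1)/2<q<1$. For large $N$, Theorem~\ref{thm:dkw} covers every $q<e^{-\pi/4}\approx0.456$.

\paragraph{Numerical values.}
At confidence $95\%$, the DKW extension of \citet{plassier2023efficient} gives the radius $2.96/\sqrt N$, and Bretagnolle's bound gives $1.53/\sqrt N$. Theorem~\ref{thm:dkw} gives $1.36/\sqrt N$. Table~\ref{tab:range} lists the sample sizes covered at other levels.

\begin{table}[h]
  \centering
  \begin{tabular}{lcccc}
    \toprule
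    Confidence level & $\ge95\%$ & $90\%$ & $80\%$ & $50\%$\\
    \midrule
    Sample sizes covered & all $N$ & $N\ge35$ & $N\ge62$ & $N\ge289$\\
    \bottomrule
  \end{tabular}
  \caption{Validity of Massart's two-sided band for arbitrary independent samples, by~\eqref{eq:range}.}
  \label{tab:range}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Independent samples satisfy an Ehrhard inequality on M-convex sets. As a result, a band keeps its i.i.d.\ probability under any heterogeneity, provided that it holds with probability above one half and with a bounded number of observations to spare.

Three limitations remain. We do not prove the two-sided bound~\eqref{eq:massart} outside the range~\eqref{eq:range}. We do not know whether the margin in Theorem~\ref{thm:half} can be made independent of $\eta$. Finally, importance weights are handled only through rejection sampling, because bands for weighted counts need not be M-convex.

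\appendix

\section{Proof of the discrete Ehrhard inequality}
\label{app:ehrhard}

Call a symmetric bilinear form \emph{hyperbolic} if it has at most one positive eigenvalue. Such a form $Q$ is not positive definite on any plane, so
\begin{equation}\label{eq:reverse}
  Q(w,w)\le\frac{Q(w,p)^2}{Q(p,p)}\qquad\text{whenever }Q(p,p)>0 .
\end{equation}
We use the following results of \citet[Theorem~3.10 and Corollary~2.11]{branden2020}. If $K$ is M-convex, then $f_K(x)=\sum_{\kappa\in K}x^\kappa/\kappa!$ is Lorentzian. Derivatives in directions with nonnegative coordinates preserve this property. By definition, a Lorentzian quadratic has a hyperbolic Hessian. Differentiating $f_K$ in the directions of the $n-2$ distributions gives a quadratic whose Hessian is the matrix $H$ of~\eqref{eq:H}. Hence
\begin{equation}\label{eq:BH}
  H\text{ is hyperbolic, for all distributions of the }n-2\text{ observations.}
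\end{equation}

Let $\zeta$ be standard normal and set $\Psi(z)=\E(z+\zeta)_+=z\Phi(z)+\varphi(z)$. Then $\Psi'=\Phi$ and
\begin{equation}\label{eq:gauss}
  \Psi(z)>\max(0,z),\qquad 0<\Phi(z)+z\Psi(z)=\E(z+\zeta)_+^2<1+z^2 .
\end{equation}
Define
\[
  B(t)=\frac{z}{\Psi(z)}\quad\text{for }t=\Phi(z)\in(0,1),\qquad B(1)=1 .
\]
We have $B'(t)=1/\Psi(z)^2$, so $B$ increases from $-\infty$ to $1$. Moreover,
\begin{equation}\label{eq:Br}
  1-tB(t)=\frac{\varphi(z)}{\Psi(z)},\qquad \frac{B(t)}{1-tB(t)}=r(t).
\end{equation}
Write $\bar w=\sum_iw_i$ for $w\in\R^d$. We prove the following stronger statement.

\begin{theorem}\label{thm:border}
  If $\gamma>0$, then the quadratic form
  \[
    \widetilde H\colon(w,s)\in\R^d\times\R\ \longmapsto\ H(w,w)+2s\bar w+B(\gamma)s^2
  \]
  is hyperbolic.
\end{theorem}

\begin{proof}
We use induction on the number of observations in $R$ that are not deterministic. If there is none, then $\gamma=1$, every entry of $H$ equals $1$, and the form is $(\bar w+s)^2$.

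Otherwise write $R=R'+e_I$, where $I$ is a nondeterministic observation with distribution $p$. Let $H_i$ and $\gamma_i$ be the quantities~\eqref{eq:H} for $R'+e_i$. Below, $i$ ranges over the support of $p$. We have
\[
  H=\sum_ip_iH_i,\qquad\gamma=\sum_ip_i\gamma_i .
\]
The array $\prob(R'+e_i+e_j+e_k\in K)$ is symmetric in its three indices. Therefore
\begin{equation}\label{eq:sym}
  H_i(w,p)=(Hw)_i\qquad\text{for all }w\in\R^d .
\end{equation}
All entries of $H_i$ are at least $\gamma_i$, and all entries of $H$ are at least $\gamma$. Using~\eqref{eq:sym} with $w=p$, we get
\[
  H_i(p,p)\ge g_i:=\max(\gamma_i,\gamma)>0 .
\]
If $\gamma_i>0$, the bordered form of $H_i$ is hyperbolic by induction. Applying~\eqref{eq:reverse} to it, with the vectors $(w,s)$ and $(p,0)$, gives
\begin{equation}\label{eq:child}
  H_i(w,w)\le\frac{((Hw)_i+s)^2}{g_i}-2s\bar w-B(\gamma_i)s^2\qquad\text{for all }w,s .
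\end{equation}
If $\gamma_i=0$, then \eqref{eq:reverse} and~\eqref{eq:BH} give
\begin{equation}\label{eq:child0}
  H_i(w,w)\le(Hw)_i^2/\gamma .
\end{equation}

\paragraph{Step 1: the all-ones vector is in the range of $H$.}
If not, there is $w$ with $Hw=0$ and $\bar w=1$. When $\gamma_i>0$, \eqref{eq:child} with small $s>0$ gives $H_i(w,w)<0$. When $\gamma_i=0$, \eqref{eq:child0} gives $H_i(w,w)\le0$. Some $\gamma_i$ is positive, so $H(w,w)<0$. This contradicts $Hw=0$.

Fix $w$ with $Hw=(1,\dots,1)^\top$, and set $y=\bar w=H(w,w)$ and $\beta=B(\gamma)$. The value of $\widetilde H$ at $(w',s)$ equals
\[
  H(w'+sw,w'+sw)+(\beta-y)s^2 .
\]
By~\eqref{eq:BH}, it suffices to show that $y\ge\beta$. Assume instead that $y<\beta$.

\paragraph{Step 2: reduction to a scalar inequality.}
If some $\gamma_i=1$, then $1=H_i(w,p)=\bar w=y$, which is impossible since $\beta\le1$. Thus all $\gamma_i<1$ and $\gamma<1$. For $y'\le\beta$ and $t\in(0,1)$, define
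\begin{equation}\label{eq:theta}
  \theta_{y'}(t)=\frac{(y'-B(t))(1-y'g)}{1-B(t)g}\quad\text{with }g=\max(t,\gamma),\qquad
  \theta_{y'}(0)=\frac{1-y'\gamma}{\gamma}.
\end{equation}
This function is continuous on $[0,1)$. For real $B$ and $g>0$ with $Bg<1$,
\[
  \min_s\Bigl\{\frac{(1+s)^2}{g}-2sy-Bs^2\Bigr\}-y
  =\frac1g-y-\frac{(1/g-y)^2}{1/g-B}
  =\frac{(y-B)(1-yg)}{1-Bg}.
\]
So \eqref{eq:child} and~\eqref{eq:child0} give $H_i(w,w)-y\le\theta_y(\gamma_i)$. Averaging over $i$ yields
\begin{equation}\label{eq:avg}
  0\le\sum_ip_i\,\theta_y(\gamma_i).
\end{equation}

\paragraph{Step 3: conclusion.}
Consider $\theta_{y'}(t)/(1-y'\gamma)$ as a function of $y'\in(-\infty,\beta]$. For $t=0$ it is constant. For $0<t\le\gamma$ it equals $(y'-B(t))/(1-B(t)\gamma)$, which is strictly increasing. For $t>\gamma$ it equals
\[
  -\,\frac{B(t)-y'}{1-y'\gamma}\cdot\frac{1-y't}{1-B(t)t}.
\]
Both fractions are positive and strictly decreasing in $y'$; the first has derivative $(\gamma B(t)-1)/(1-y'\gamma)^2$. So the function is strictly increasing in this case too.

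Since $y<\beta$ and some $\gamma_i$ is positive, \eqref{eq:avg} implies $\sum_ip_i\theta_\beta(\gamma_i)>0$. But $\theta_\beta$ is concave by Lemma~\ref{lem:concave} below. Jensen's inequality gives $\sum_ip_i\theta_\beta(\gamma_i)\le\theta_\beta(\gamma)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:concave}
  Let $\gamma\in(0,1)$ and $\beta=B(\gamma)$. The function $\theta_\beta$ in~\eqref{eq:theta} is concave on $[0,1)$.
\end{lemma}

\begin{proof}
Write $t=\Phi(z)$, and evaluate $\Phi,\varphi,\Psi$ at $z$. For $0<t\le\gamma$,
\[
  \theta_\beta(t)=(1-\beta\gamma)\frac{\beta\Psi-z}{\Psi-\gamma z},\qquad
  \theta_\beta'(t)=-\frac{(1-\beta\gamma)^2}{(\Psi-\gamma z)^2}.
\]
The derivative uses $\mathrm dt=\varphi\,\mathrm dz$ and the identity
\[
  (\beta\Phi-1)(\Psi-\gamma z)-(\beta\Psi-z)(\Phi-\gamma)=-(1-\beta\gamma)\varphi .
\]
The function $\Psi-\gamma z$ is positive, and its derivative is $\Phi-\gamma\le0$. Hence $\theta_\beta'$ is nonincreasing on $(0,\gamma]$.

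For $t\ge\gamma$, put $U=(1-\beta\Phi)/\varphi>0$. Since $\beta\Psi-z=\beta\varphi-z(1-\beta t)$,
\[
  \theta_\beta(t)=\beta(1-\beta t)-\frac{z}{\varphi}(1-\beta t)^2,\qquad
  \theta_\beta'(t)=-U^2-(zU-\beta)^2 .
\]
Moreover,
\[
  \frac{\mathrm dU}{\mathrm dz}=zU-\beta=\frac{z-\beta\Psi}{\varphi}\ge0,\qquad
  \frac{\mathrm d^2U}{\mathrm dz^2}=\frac{1+z^2-\beta(\Phi+z\Psi)}{\varphi}>0 .
\]
The first inequality holds because $B(t)\ge\beta$. The second follows from~\eqref{eq:gauss} and $\beta<1$. Thus $U$ and $zU-\beta$ are nonnegative and nondecreasing, and $\theta_\beta'$ is nonincreasing on $[\gamma,1)$.

At $t=\gamma$, both formulas for $\theta_\beta'$ give $-(1-\beta\gamma)^2/\varphi^2$. Continuity at $0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ehrhard}]
Apply~\eqref{eq:reverse} to $\widetilde H$ with the vectors $(D,s)$ and $(P,0)$. Since $H(P,P)\ge\gamma$,
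\[
  H(D,D)\le\frac{(H(D,P)+s)^2}{\gamma}-B(\gamma)s^2 .
\]
The minimum over $s$ is $-H(D,P)^2B(\gamma)/(1-\gamma B(\gamma))$, which gives~\eqref{eq:ehrhard} by~\eqref{eq:Br}. If $\gamma=1$, all entries of $H$ equal $1$ and $H(D,D)=0$.
\end{proof}

\section{Proof of the comparison theorems}
\label{app:comparison}

The case $N=1$ is trivial, so let $N\ge2$. We may take $\TC$ finite. Indeed, the hypotheses of Theorems~\ref{thm:half} and~\ref{thm:mean} persist when thresholds are removed, and their conclusions pass to the limit along finite sets increasing to $\TC$.

Let $\TC=\{v_1<\dots<v_{d-1}\}$, and number the cells $(-\infty,v_1],(v_1,v_2],\dots,(v_{d-1},\infty)$ from $1$ to $d$. For a count vector $\kappa$, write $S_j(\kappa)=\kappa_1+\dots+\kappa_j$ and $S_0(\kappa)=0$. An observation in cell $1$ raises each of $S_1,\dots,S_{d-1}$ by one. An observation in cell $d$ changes none of them.

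An \emph{averaging step} replaces the distributions of two observations by their average. It preserves $F$. Starting from $\prob_0=\prob$, we always average a pair whose vectors of cell probabilities are farthest apart in Euclidean norm. This defines models $\prob_0,\prob_1,\dots$, which we call the \emph{averaging chain}. Each step lowers the sum of squared distances from these vectors to their mean by half the largest squared pairwise distance. This is at least a fraction $1/(2N)$ of the sum. Hence the distribution of the count vector under $\prob_h$ converges to its distribution under $\Pz$.

\begin{lemma}\label{lem:mconvex}
  The set $K=\{\kappa\in\Delta_n^d\colon\ell_j\le S_j(\kappa)\le u_j\text{ for }1\le j<d\}$ is M-convex.
\end{lemma}

\begin{proof}
Let $\kappa,\kappa'\in K$ with $\kappa_i>\kappa_i'$, and set $\sigma_j=S_j(\kappa)-S_j(\kappa')$. Then $\sigma_0=\sigma_d=0$ and $\sigma_i>\sigma_{i-1}$.

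If $\sigma_i>0$, let $j>i$ be the first index with $\sigma_j\le0$. Then $\kappa_j<\kappa_j'$. Moving one observation from cell $i$ to cell $j$ lowers $S_i,\dots,S_{j-1}$ by one, and each of these exceeded its value at $\kappa'$.

Otherwise $\sigma_{i-1}<0$. Let $j$ be the smallest index such that $\sigma_j,\dots,\sigma_{i-1}$ are all negative. Again $\kappa_j<\kappa'_j$. The move from $i$ to $j$ raises $S_j,\dots,S_{i-1}$ by one, and each of these was below its value at $\kappa'$.

In both cases every new partial sum lies between its values at $\kappa$ and $\kappa'$.
\end{proof}

\begin{lemma}\label{lem:step}
  Let $\prob'$ be obtained from $\prob$ by an averaging step, and let $R$ count the other observations. If $R$ is safe for a band with probability at least $1/2$, then $\prob(\BC_0)\ge\prob'(\BC_0)$. This condition holds if $\prob'(\BC_2)\ge1/2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:mconvex}, Theorem~\ref{thm:ehrhard} and~\eqref{eq:pair}. Changing two observations changes each $S_j$ by at most $2$, so $R$ is safe on $\BC_2$. Its distribution is the same under $\prob$ and $\prob'$.
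\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $m=2\lceil21/\eta^2\rceil$. Add $m$ independent observations, each uniform on the two cells $1$ and $d$. They take no part in the averaging steps. Let $\xi+m/2$ be the number of them in cell $1$, and set $L=\lfloor\sqrt{(m/2)\log(4/\eta)}\rfloor$. The standard bound on the central binomial coefficient and Hoeffding's inequality give
\[
  \rho:=\max_j\prob(\xi=j)\le\sqrt{\frac2{\pi m}}<\frac\eta8,\qquad\prob(|\xi|>L)\le\frac\eta2 ,
\]
where we used that $\xi$ is an integer. Since $m/2\le21.25/\eta^2$ and $\eta^{-1}\sqrt{\log(4/\eta)}\ge2.88$,
\[
  2L+2\le9.22\,\eta^{-1}\sqrt{\log(4/\eta)}+2\le c .
\]
Consider the following band events for the enlarged sample:
\[
  \mathcal A_a=\bigl\{\ell(v)+L+2+a\le S(v)+\xi\le u(v)-L-2-a\ \text{ for all }v\in\TC\bigr\},\qquad a\in\{0,2\}.
\]
On $\{|\xi|\le L\}$, the event $\BC_c$ implies $\mathcal A_0$, and $\mathcal A_0$ implies $\BC_2$. In particular,
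\[
  \Pz(\mathcal A_0)\ge\tfrac12+\tfrac\eta2>\tfrac12+4\rho .
\]
Given the original observations, the values of $\xi$ that satisfy $\mathcal A_0$ form an interval of integers. Passing to $\mathcal A_2$ removes at most four of them. So, for every $h$,
\begin{equation}\label{eq:layer}
  \prob_h(\mathcal A_2)\ge\prob_h(\mathcal A_0)-4\rho .
\end{equation}
By~\eqref{eq:layer} and Lemma~\ref{lem:step}, if $\prob_{h+1}(\mathcal A_0)>1/2+4\rho$, then $\prob_h(\mathcal A_0)\ge\prob_{h+1}(\mathcal A_0)$. The premise holds for all large $h$, because $\prob_h(\mathcal A_0)\to\Pz(\mathcal A_0)$. By backward induction it holds for all $h$. Hence $\prob(\mathcal A_0)\ge\Pz(\mathcal A_0)$ and
\[
  \prob(\BC_2)\ge\prob(\mathcal A_0)-\eta/2\ge1/2 .
\]
This argument applies to every independent sample with average distribution function $F$. In particular, $\prob_h(\BC_2)\ge1/2$ for all $h$. Lemma~\ref{lem:step}, now for the original sample, shows that $\prob_h(\BC_0)$ is nonincreasing in $h$. Its limit is $\Pz(\BC_0)$.
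\end{proof}

For Theorem~\ref{thm:mean}, fix integers $b_1,\dots,b_{d-1}$. For count vectors of any size, define
\begin{equation}\label{eq:G}
  G(\kappa)=\max_{1\le j<d}\{S_j(\kappa)-b_j\}.
\end{equation}
A vector $R$ is safe for the band $\{G\le k\}$ exactly when $G(R)\le k-2$. The next lemma is a form of Bretagnolle's comparison; we include its proof.

\begin{lemma}\label{lem:convex}
  For every independent sample, $\E G\le\Ez G$ and $\E G_+\le\Ez G_+$.
\end{lemma}

\begin{proof}
Consider an averaging step, and condition on the count vector $R$ of the other observations. Let $j_0$ be the last index attaining the maximum in $G(R)$. Let $j_1\ge j_0$ be the last index with $S_j(R)-b_j\ge G(R)-1$. Distinguishing how many of $i,i'$ are at most $j_0$ shows that
\[
  G(R+e_i+e_{i'})=G(R)+\one\{i\le j_0\}+\one\{i'\le j_0\}+\one\{j_0<i\le j_1\}\one\{j_0<i'\le j_1\}.
\]
On a vector $D$ with zero sum, the quadratic form of this kernel equals $(\sum_{j_0<i\le j_1}D_i)^2\ge0$. By the identity~\eqref{eq:pair} for this kernel, the step cannot decrease $\E G$. Pass to the limit along the chain. For $G_+$, use the same argument with the index $j=0$ and $b_0=0$ included in the maximum.
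\end{proof}

\begin{lemma}\label{lem:median}
  Let $R$ be the count vector of any independent sample. If $j$ is an integer with $j\ge\E G(R)+1/2$, then $\prob(G(R)\le j)\ge1/2$.
\end{lemma}

\begin{proof}
Write $G=G(R)$, $t_j=\prob(G\le j)$ and $p_j=\prob(G=j)$. Apply Theorem~\ref{thm:ehrhard} to the band $\{\kappa\colon G(\kappa)\le j+2\}$, with $P=e_1$ and $D=e_d-e_1$. Here $\gamma=H_{11}=t_j$, $H_{1d}=t_{j+1}$ and $H_{dd}=t_{j+2}$. We obtain
\begin{equation}\label{eq:rec}
  p_{j+2}\le p_{j+1}\bigl(1-r(t_j)p_{j+1}\bigr)\qquad\text{whenever }0<t_j<1 .
\end{equation}
For such $j$ we have $p_{j+1}>0$, since otherwise \eqref{eq:rec} would force all later masses to vanish. The positivity of $\Psi(\pm z)$ gives
\begin{equation}\label{eq:mills}
  (1-t)\,r(t)<1,\qquad -t\,r(t)<1 .
\end{equation}
In particular, $1-r(t_j)p_{j+1}>0$.

For $t=\Phi(z)$, put $a_+(t)=\varphi(z)\Psi(-z)$ and $a_-(t)=\varphi(z)\Psi(z)$. By continuity set $a_+(1)=0$. Differentiation gives
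\[
  a_+'=-ra_+-(1-t),\quad a_+''=2(1-t)r,\qquad a_-'=-ra_-+t,\quad a_-''=-2tr .
\]
In the two inductions below, abbreviate $t=t_j$, $p=p_{j+1}$ and $r=r(t)$.

\paragraph{Upper tail.}
Let $T_j=\E(G-j)_+$, so that $T_j=T_{j+1}+1-t_j$. We claim that
\begin{equation}\label{eq:upper}
  T_j\ge a_+(t_j)/p_{j+1}\qquad\text{whenever }0<t_j<1 .
\end{equation}
The function $a_+''$ is increasing, because its derivative in $z$ is $2\,\E(\zeta-z)_+^2/\varphi(z)$. Taylor's formula therefore gives
\[
  a_+(t+p)\ge a_+(t)+pa_+'(t)+\tfrac12p^2a_+''(t)=(1-rp)\bigl(a_+(t)-(1-t)p\bigr).
\]
We use downward induction on $j$. We have $a_+(t+p)\le p_{j+2}T_{j+1}$: this is trivial if $t+p=1$, and it is the induction hypothesis otherwise. By~\eqref{eq:rec}, $a_+(t+p)\le(1-rp)\,pT_{j+1}$. Combining the two bounds and dividing by $1-rp$ gives $a_+(t)\le pT_j$.

\paragraph{Lower tail.}
Let $L_j=\E(j-G)_+$, so that $L_{j+1}=L_j+t_j$. We claim that
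\begin{equation}\label{eq:lower}
  L_j\le a_-(t_j)/p_{j+1}+t_j\qquad\text{whenever }0<t_j\le1/2 .
\end{equation}
At the first $j$ with $t_j>0$ we have $L_j=0$. Suppose that \eqref{eq:lower} holds at $j$ and that $t+p\le1/2$. Since $a_-$ is convex on $(0,1/2]$, we have $a_-(t+p)\ge(1-rp)a_-(t)+tp$. Using~\eqref{eq:rec},
\[
  \frac{a_-(t+p)}{p_{j+2}}+t+p\ge\frac{a_-(t)}p+\frac t{1-rp}+t+p\ge\frac{a_-(t)}p+2t\ge L_{j+1}.
\]
The middle step uses $t-t/(1-rp)=-trp/(1-rp)\le p$, which follows from $r\le0$ and~\eqref{eq:mills}. This proves~\eqref{eq:lower}.

\paragraph{Conclusion.}
For $t=\Phi(z)\le1/2$, we have $a_+(t)-a_-(t)=-z\varphi(z)\ge0$. If $0<t_j<1/2$, then \eqref{eq:upper} and~\eqref{eq:lower} give
\[
  \E G-j=T_j-L_j\ge-t_j>-1/2 .
\]
If $t_j=0$, then $\E G>j$. In both cases $j<\E G+1/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take $b_j=\lfloor b(v_j)+x\rfloor$ in~\eqref{eq:G}. For the full sample, $G=\lceil M-x\rceil$. Thus $\{M\le x\}=\{G\le0\}$ and $\Ez G\le\Ez M-x+1\le-5/2$.

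Consider any step of the averaging chain, and let $R$ count the other $N-2$ observations. Removing observations cannot increase $G$, so Lemma~\ref{lem:convex} gives $\E G(R)\le-5/2$. By Lemma~\ref{lem:median}, $G(R)\le-2$ with probability at least $1/2$. On that event $R$ is safe. By Lemma~\ref{lem:step}, $\prob_h(G\le0)$ is nonincreasing in $h$, and its limit is $\Pz(G\le0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dkw} and Corollary~\ref{cor:conformal}}
\label{app:dkw}

We use two i.i.d.\ bounds of \citet{reeve2024}. His Corollary~2 implies
\begin{equation}\label{eq:reeve}
  \Pz(ND^+>x)\le e^{-2x^2/N}\qquad\text{for all }x\ge0 .
\end{equation}
His Theorem~1 states that, for an interval $\mathcal I$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:reevelocal}
  \Pz\Bigl(\sup_{v\in\mathcal I}(\widehat F-F)(v)>\sup_{v\in\mathcal I}\omega(F(v))\Bigr)\le\delta .
\end{equation}
Here $\omega(t)$ is the largest $\omega\in[0,1-t]$ with $N\,\mathrm{kl}(t+\omega\,\|\,t)\le\log(1/\delta)$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

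\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
Set $x=N\epsilon$ and $c_0=\sqrt{(\log40)/2}=1.3581\ldots$ Replacing each $V_k$ by $-V_k$ exchanges $D^+$ and $D^-$, so for the first assertion it suffices to treat $D^+$.

\paragraph{The main range.}
Integrating~\eqref{eq:reeve} gives $\Ez[ND^+]\le\sqrt{\pi N/8}$. Theorem~\ref{thm:mean} with $b=NF$, followed by~\eqref{eq:reeve}, proves the claim for $x\ge\sqrt{\pi N/8}+7/2$. For $N\ge23$ this range contains all $x\ge c_0\sqrt N$. It remains to treat $x\ge c_0\sqrt N$ with $N\le22$.

\paragraph{The case $6\le N\le22$.}
Take finitely many thresholds and $b_j=\lfloor NF(v_j)+x\rfloor$. As in the proof of Theorem~\ref{thm:mean}, it suffices to show that $\prob(G(R)>-2)\le1/2$ at each averaging step.

The vector $R$ counts $m=N-2$ observations whose average distribution function $F_R$ satisfies $mF_R\le NF$. Let $R^\circ$ count $m$ i.i.d.\ draws from $F_R$, and put $y=c_0\sqrt N-2\le x-2$. For an integer $i\ge0$, the event $G(R^\circ)+2>i$ implies $S_j(R^\circ)>mF_R(v_j)+y+i$ for some $j$. Markov's inequality, Lemma~\ref{lem:convex} applied to $G+2$, and~\eqref{eq:reeve} give
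\[
  \prob(G(R)>-2)\le\E(G(R^\circ)+2)_+\le\sum_{i\ge0}e^{-2(y+i)^2/m}\le\frac{A_N}{1-\rho_N},
\]
where $A_N=e^{-2y^2/m}$ and $\rho_N=e^{-(4y+2)/m}$.

The derivative in $N$ of $y/\sqrt m$ has the sign of $2-2c_0/\sqrt N>0$. The derivative of $(4y+2)/m$ has the sign of $6-2c_0\sqrt N-4c_0/\sqrt N<0$. So $A_N$ decreases and $\rho_N$ increases. Evaluating at the endpoints of three ranges gives the following upper bounds.
\[
  \begin{array}{c|ccc}
    N & 6 & 7,\dots,10 & 11,\dots,22\\ \hline
    A_N & 0.415 & 0.363 & 0.250\\
    \rho_N & 0.162 & 0.250 & 0.380
  \end{array}
\]
In each column $A_N/(1-\rho_N)<1/2$.

\paragraph{The case $N\le5$.}
If $ND^+>x$, then for some $j$ at least $j$ of the variables $F(V_k)$ are smaller than $(j-x)/N$. For $s\ge0$ we have $\sum_k\prob(F(V_k)<s)\le Ns$. By a union bound and Maclaurin's inequality, at least $j$ of these events occur with probability at most $\binom Njs^j$. Since $x>N-2$, only $j=N$ and $j=N-1$ can contribute.

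For $N\le3$ we have $x>N-1$, so the bound is $(1-\epsilon)_+^N\le e^{-2N\epsilon^2}$. For $N\in\{4,5\}$,
\[
  \prob(ND^+>x)\le\Bigl(\frac{N-x}N\Bigr)_+^N+N\Bigl(\frac{N-1-x}N\Bigr)_+^{N-1}.
\]
Each term multiplied by $e^{2x^2/N}$ is nonincreasing in $x$, because $4x(j-x)\le j^2\le jN$. It therefore suffices to check $x=c_0\sqrt N$, where $e^{-2x^2/N}=0.025$. For $N=4$, we have $x\ge2.7$ and the bound is below $0.013$. For $N=5$, we have $x\ge3$ and the bound is below $0.019$.

\paragraph{The two-sided comparison.}
Let $x\ge\sqrt{N\log2}+11/2$, and consider the band with boundaries $NF\pm x$. Then $x-2\ge\sqrt{\pi N/8}+7/2$. By the main range, every independent sample with average $F$ satisfies
\[
  \prob(\BC_2)\ge1-2e^{-2(x-2)^2/N}\ge1/2 .
\]
Apply Lemma~\ref{lem:step} along the averaging chain for each finite set of thresholds, and pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conformal}]
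Let $V_k$ be the score of $Z_k$ if that point is retained, and $V_k=-1$ otherwise. These variables are independent. For $v\ge0$ we have $S(v)=N-W(v)$ and
\[
  1-F(v)=\frac1\Lambda\int\lambda(z)\one\{V(z)>v\}\,\mathrm dP^{\mathrm{cal}}(z)=\frac{\err(v)}\Lambda .
\]
By continuity, choose $v_0\ge0$ with $\err(v_0)=\alpha_0$. Set
\[
  M=\sup_{v\ge v_0}\{S(v)-NF(v)\}=\sup_{v\ge v_0}\{N_\star\err(v)-W(v)\}.
\]
Since $\mathrm{kl}(t+\omega\,\|\,t)\ge\omega^2/(2(1-t))$ for $t<1$, inequality~\eqref{eq:reevelocal} gives
\[
  \Pz(M>x)\le\exp\bigl(-x^2/(2\alpha_0N_\star)\bigr)\qquad\text{for all }x\ge0 .
\]
Hence $\Ez M\le\sqrt{\pi\alpha_0N_\star/2}$. Theorem~\ref{thm:mean} applies at $x=N_\star\tau$ and yields $\prob(M>N_\star\tau)\le\delta$.

Suppose that $M\le N_\star\tau$ and $0\le\alpha<\alpha_0-\tau$. Then $W(v_0)>\alpha N_\star$, so $\widehat v_\alpha\ge v_0$. By right-continuity, $W(\widehat v_\alpha)\le\alpha N_\star$. Therefore $\err(\widehat v_\alpha)\le\alpha+\tau$.
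\end{proof}

\end{document}
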